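# Gluing Gaussian mixture transport plans: from $MW_2$ to $W_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study compositions of transport plans that are Gaussian mixtures. The best single plan of this kind defines the mixture Wasserstein distance $MW_2$, but a composition of two such plans can be strictly cheaper. We show that finite compositions are dense in the set of all couplings. The best cost with $n$ plans converges to $W_2^2$ at the rate $1/n$, with an explicit constant independent of the dimension. When one of the mixtures has a density, this rate is exact unless the optimal map is affine. If the intermediate mixtures may live in any dimension, we also characterize the compositions of $n$ plans, up to closure. Between two mixtures with densities, we then identify the coefficient of $1/n$ as the least action of a generalized incompressible flow with zero mean velocity.

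## 1. Introduction

Gaussian mixture models (GMM) describe multimodal data with few parameters, and optimal transport is a standard way to compare them or to map one onto another. Optimal plans between GMM are rarely explicit. Delon and Desolneux [9] therefore restricted the transport problem to plans that are themselves GMM. The resulting distance $MW_2$ is given by a small linear program, which also appears in [6, 7]. It is in general strictly larger than the Wasserstein distance $W_2$.

Transport plans can be composed: one moves a point at random according to a first plan, then moves the result according to a second one. This operation is called gluing. It is what happens when the random assignment $T_{rand}$ of [9, Section 6.3] is applied several times in a row. The proof of [9, Proposition 5] asserts that gluing two GMM plans gives a GMM. We will see that this is false, although the proposition itself is true. This raises the question studied here: *which couplings can be reached by gluing $n$ GMM plans, and how much of the gap between $MW_2$ and $W_2$ remains?*

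The closest works on mixtures concern continuous time. Averaging the velocities of the components along an interpolation of mixtures gives a Markov flow [17, 11], as in the rectified flows of [14]. Such a flow yields the optimal map on the line, but not in general. Huang [13] proves that its kinetic energy is optimal only when the optimal map is affine. These works fix the form of the interpolation and do not count compositions. In another context, Eliaz, Spiegler and Weiss [10] show that a linear recursive model can give two uncorrelated variables the correlation $\cos^n(\pi/2n)$ in $n$ steps, and no more. The same mechanism appears for repeated quantum measurements [1], and we borrow it in Section 5. To our knowledge, the question above has not been considered.

Let $\mathcal C_n$ be the least quadratic cost of a composition of $n$ GMM plans. Let $\mathcal C_n^d$ be the same quantity when all intermediate mixtures must live in the original space $\mathbb R^d$. We prove four results.

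1. Up to closure, the $n$ Gaussian mixture constraints defining $\mathcal C_n$ amount to a single one, on the two ends of an otherwise arbitrary random sequence (Proposition 1).
2. Compositions in $\mathbb R^d$ are dense among all couplings, and $\mathcal C_n^d-W_2^2\le C/n$ with an explicit dimension-free constant. For discrete targets we find the optimal constant for every $n$ (Propositions 2 and 3).
3. If one mixture has a density and $MW_2>W_2$, then $\mathcal C_n-W_2^2\geq c/n$. This holds whatever the sizes and dimensions of the intermediate mixtures (Proposition 4).
4. If both mixtures have densities, $n(\mathcal C_n-W_2^2)$ converges, in every dimension. The limit is a constrained version of Brenier's least action for incompressible fluids [2] (Proposition 5).

Section 2 gathers the facts we need on $W_2$ and $MW_2$. Section 3 discusses gluing, and Section 4 defines $\mathcal C_n$ and gives its equivalent formulation. Section 5 compares $\mathcal C_n$ with $W_2^2$, and Section 6 computes the first order term. Two technical lemmas are proved in the Appendix.

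## Notations

- A GMM is a finite mixture of possibly degenerate Gaussian laws. Linear images, products and finite mixtures of GMM are GMM.
- For $i=0,1$, $\mu_i=\sum_k p_i^k\mu_i^k$ is a GMM on $\mathbb R^d$, with positive weights and distinct components $\mu_i^k=\mathcal N(m_i^k,\Sigma_i^k)$.
- We set $s_i^2=\sum_kp_i^k\,\mathrm{tr}\,\Sigma_i^k$ and $W=W_2(\mu_0,\mu_1)$.
- $\Pi(\mu_0,\mu_1)$ is the set of couplings. On this set, weak convergence and $W_2$ convergence coincide, and the quadratic cost is continuous. Closures refer to this topology.
- $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.
- $g$ is the standard Gaussian density, and $\Phi$ its distribution function in dimension one.
- $\rho_n=\cos^n(\pi/2n)$. Thus $\rho_1=0$ and $1-\rho_n\le \pi^2/(8n)$.

Probability spaces are enlarged whenever needed.

## 2. Reminders: optimal maps and the distance $MW_2$

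### 2.1. The distance $MW_2$

Finite Gaussian mixtures are identifiable: a GMM determines its distinct components and their weights ([18], [9, Proposition 2]). By definition, $MW_2^2(\mu_0,\mu_1)$ is the infimum of $\int|x-y|^2d\gamma$ over the GMM $\gamma\in\Pi(\mu_0,\mu_1)$. It is attained, and [9, Proposition 6] gives
$$W\le MW_2(\mu_0,\mu_1)\le W+\sqrt2\,(s_0+s_1).\tag{2.1}$$

### 2.2. Optimal maps

Assume that $\mu_0$ has a density $f$. By Brenier's theorem [3], the optimal plan for $W_2$ is unique and is given by a map $T=\nabla\varphi$ with $\varphi$ convex. Since $f>0$, the function $\varphi$ is finite on $\mathbb R^d$. Since $T\in L^2(\mu_0)$, the Gaussian Poincaré inequality on each component gives $\varphi\in L^2(\mu_0)$.

Let $\psi$ be the Legendre transform of $\varphi$, and set $D(x,y)=\varphi(x)+\psi(y)-\langle x,y\rangle\ge0$. For every coupling $(X,Y)$ of $\mu_0$ and $\mu_1$,
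$$\mathbb E|X-Y|^2-W^2=2\,\mathbb E\langle X,T(X)-Y\rangle=2\,\mathbb E D(X,Y).\tag{2.2}$$
We call this quantity the *excess* of the coupling. In this setting, $MW_2=W_2$ exactly when $T$ is affine (see the proof of [9, Proposition 3]).

If $\mu_1$ also has a density, both densities are smooth and positive on $\mathbb R^d$. The map $T$ is then a smooth diffeomorphism of $\mathbb R^d$ [5, 8]. In particular $H=\nabla^2\varphi$ is continuous and positive definite, and $\nabla^2\psi(T(x))=H(x)^{-1}$. We will not need any global bound on $H$.

## 3. Some properties of gluing

**Definition 1.** Let $\xi=(\xi_0,\dots,\xi_n)$ be a sequence of random vectors, possibly of different dimensions. Its *gluing* is the Markov chain $(X_0,\dots,X_n)$ such that $(X_{i-1},X_i)$ has the law of $(\xi_{i-1},\xi_i)$ for each $i$. We write $\mathrm{Gl}(\xi)$ for the law of $(X_0,X_n)$.

If $P_i=\mathbb E[\,\cdot\mid\xi_i]$, the Markov property gives, for square integrable $u(\xi_0)$ and $v(\xi_n)$,
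$$\mathbb E[u(X_0)v(X_n)]=\mathbb E[u(\xi_0)\,P_1\cdots P_{n-1}v(\xi_n)].\tag{3.1}$$

### 3.1. An example in one dimension

Let $Z\sim\mathcal N(0,1)$, let $S$ be an independent uniform sign, and take $\xi=(Z,Z+S,S)$. Both consecutive pairs are GMM, and both are optimal for $MW_2$. Since $\mathbb E[S\mid Z+S]=\tanh(Z+S)$, Gaussian integration by parts gives
$$\mathbb E[X_0X_2]=\mathbb E[Z\tanh(Z+S)]=\mathbb E[\cosh^{-2}(Z+S)]>0 .$$
By identifiability, the only GMM plan between a Gaussian law and a finitely supported law is their product. Hence $\mathrm{Gl}(\xi)$ is not a GMM, and its cost is strictly smaller than $MW_2^2=2$.

### 3.2. Two lemmas

Gluing forgets which component produced the intermediate point. If this information is kept, one does obtain a GMM. This repairs the proof of the triangle inequality in [9].

**Lemma 1.** *If all the pairs $(X_{i-1},X_i)$ of a random sequence are GMM, there is a sequence $(\tilde X_0,\dots,\tilde X_n)$ with the same laws of consecutive pairs whose joint law is a GMM.*

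*Proof.* By induction, it is enough to join two GMM $\sum_i a_i\alpha_i$ on $E\times F$ and $\sum_j b_j\beta_j$ on $F\times G$ with the same marginal $\sum_k c_k\nu_k$ on $F$, the $\nu_k$ being distinct. By identifiability, each $\alpha_i$ has some $\nu_k$ as its marginal on $F$, and those with marginal $\nu_k$ have total weight $c_k$. The same holds for the $\beta_j$. When $\alpha_i$ and $\beta_j$ share the marginal $\nu_k$, their gluing is Gaussian. The mixture of these gluings, with weights $a_ib_j/c_k$, has the required marginals. ∎

**Lemma 2.** *We have $\mathrm{Gl}(\xi^N)\to\mathrm{Gl}(\xi)$ weakly in each of the following cases.*

*(a) The pair $(\xi^N_0,\xi^N_n)$ tends to $(\xi_0,\xi_n)$ in probability, and $\mathbb E[U\mid\xi_i^N]\to\mathbb E[U\mid\xi_i]$ in $L^2$ for $0<i<n$ and every bounded function $U$ of $\xi$.*

*(b) The law of $\xi^N$ tends to the law of $\xi$ in total variation.*

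*Proof.* For (a), take $u,v$ bounded and continuous in (3.1). Conditional expectations are contractions of $L^2$, so we can pass to the limit in one operator after another, from right to left.

For (b), let $K_i,K_i^N$ be the transition kernels and $\nu_i,\nu_i^N$ the marginals. The distance between the laws of the two chains is at most
$$\|\nu_0-\nu_0^N\|_{TV}+\sum_i\int\|K_i(x,\cdot)-K_i^N(x,\cdot)\|_{TV}\,d\nu_{i-1}(x).$$
Each term is at most twice the distance between the laws of $\xi$ and $\xi^N$. ∎

## 4. $\mathcal C_n$: transport along chains of Gaussian mixtures

### 4.1. Definition of $\mathcal C_n$

**Definition 2.** An *$n$-chain* from $\mu_0$ to $\mu_1$ is a Markov chain $(X_0,\dots,X_n)$, with values in Euclidean spaces, such that $X_0\sim\mu_0$, $X_n\sim\mu_1$ and every pair $(X_{i-1},X_i)$ is a GMM. We denote by $\mathcal G_n\subset\Pi(\mu_0,\mu_1)$ the set of the laws of $(X_0,X_n)$. The subset $\mathcal G_n^d$ is obtained by requiring all the $X_i$ to lie in $\mathbb R^d$. We set
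$$\mathcal C_n(\mu_0,\mu_1)=\inf_{\gamma\in\mathcal G_n}\int|x-y|^2d\gamma,\qquad \mathcal C^d_n(\mu_0,\mu_1)=\inf_{\gamma\in\mathcal G^d_n}\int|x-y|^2d\gamma .$$

The set $\mathcal G_1$ consists of the GMM plans. Repeating the last term of a chain shows that $\mathcal G_n$ and $\mathcal G_n^d$ increase with $n$. Therefore
$$W_2^2\le\mathcal C_n\le\mathcal C_n^d\le\mathcal C_1=MW_2^2 .$$

### 4.2. An equivalent formulation

By Lemma 1, every $n$-chain is the gluing of a sequence whose two ends form a GMM. It turns out that this is the only constraint.

**Proposition 1.** *The closure of $\mathcal G_n$ is the closure of the set of plans $\mathrm{Gl}(\xi_0,\dots,\xi_n)$, where the law of $(\xi_0,\xi_n)$ belongs to $\overline{\mathcal G_1}$ and $\xi_1,\dots,\xi_{n-1}$ are arbitrary random vectors.*

*Proof.* One inclusion is Lemma 1. For the other, we must show that such a plan $\mathrm{Gl}(\xi)$ lies in $\overline{\mathcal G_n}$. The idea is to hide the underlying random variable in a long list of independent copies, and to add a checksum which reveals only $\xi_i$.

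*Reduction.* Using optimal couplings, approximate $(\xi_0,\xi_n)$ in $L^2$ by pairs with laws in $\mathcal G_1$. Discretize each inner term along finer and finer finite partitions. By martingale convergence and Lemma 2(a), we may assume that $(\xi_0,\xi_n)$ is a GMM and that the inner terms take finitely many integer values.

We may then write
$$(\xi_0,\xi_n)=m_k+A_kZ,\qquad \xi_i=h_i(V)\quad(0<i<n),\qquad V=(k,Z).$$
Here $k$ takes finitely many integer values, $Z$ is an independent standard Gaussian vector, and $h=(h_1,\dots,h_{n-1})$ is measurable. One coordinate of $Z$, ignored by $A_k$, is used to draw the inner terms given the two ends.

*Hiding $V$.* Let $V_1,V_2,\dots$ be independent copies of $V$, independent of $V$. Let $J$ be uniform on $\{1,\dots,N\}$ and independent of the rest. Put $\bar V_J=V$ and $\bar V_j=V_j$ for $j\ne J$. Keep the two ends of $\xi$ and define
$$\xi_i^N=\Big(\bar V_1,\dots,\bar V_N,\ \sum_{j\ne J}h_i(V_j)\Big),\qquad 0<i<n .$$
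Knowing $\xi_i^N$ is equivalent to knowing the list $\bar V$ and the value $\xi_i=h_i(\bar V_J)$. The list is independent of $J$. Given $\xi_i^N$, the index $J$ is therefore uniform on $\{j:h_i(\bar V_j)=\xi_i\}$. For bounded $u$, the law of large numbers gives, in $L^2$,
$$\mathbb E[u(V)\mid\xi_i^N]=\frac{\sum_ju(\bar V_j)\mathbf 1_{h_i(\bar V_j)=\xi_i}}{\sum_j\mathbf 1_{h_i(\bar V_j)=\xi_i}}\longrightarrow\mathbb E[u(V)\mid\xi_i].$$
By Lemma 2(a), $\mathrm{Gl}(\xi^N)\to\mathrm{Gl}(\xi)$.

*Back to mixtures.* Fix $N$. Given the values of $k$ and $h(V)$, the vector $Z$ has a density. Every probability density is an $L^1$ limit of GMM densities. Hence the law of $(V,h(V))$ is a limit of GMM in total variation.

In the definition of $\xi^N$, replace the pairs $(V_j,h(V_j))$ by independent samples of such a GMM, and leave $V$ unchanged. Given $J$, the new sequence is a linear function of these samples and of the independent GMM vector $(V,\xi_0,\xi_n)$. Its law is therefore a GMM, and its gluing is an $n$-chain. By Lemma 2(b), $\mathrm{Gl}(\xi^N)\in\overline{\mathcal G_n}$. ∎

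## 5. Comparison between $\mathcal C_n$ and $W_2^2$

### 5.1. Density and upper bound

The previous proof uses spaces of large dimension. The next result stays in $\mathbb R^d$.

**Proposition 2.** *Let $\mu_0,\mu_1$ be any two GMM, and let $n\ge2$. Every $\gamma\in\Pi(\mu_0,\mu_1)$ satisfies*
$$\inf_{\gamma'\in\mathcal G_n^d}W_2^2(\gamma,\gamma')\le\frac{\pi^2(s_0^2+s_1^2)}{2(n-1)} .$$
*Moreover, with $s=s_0+s_1$,*
$$\mathcal C_n^d(\mu_0,\mu_1)\le W^2+\frac{\pi^2\,s(s+W)}{2(n-1)}.\tag{5.1}$$
*If $\mu_1$ is finitely supported, then for every $n\geq1$,*
$$\mathcal C_n^d(\mu_0,\mu_1)\le W^2+2(1-\rho_n)\,s_0(s_0+W).\tag{5.2}$$

To prove this, we slowly turn each Gaussian component into a mixture of Dirac masses, between which every plan is a GMM. Let $(X,Y)\sim\gamma$, and write
$$X=m_0^k+(\Sigma_0^k)^{1/2}G,\qquad Y=m_1^l+(\Sigma_1^l)^{1/2}G',$$
where $(k,G)\sim p_0\otimes\mathcal N(0,I_d)$ and $(l,G')\sim p_1\otimes\mathcal N(0,I_d)$. Put $\Lambda=(k,G,l,G')$. Let $Z,Z'$ be standard Gaussian vectors such that $\Lambda,Z,Z'$ are independent. For $a,b\geq1$, define
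$$X^{(a)}=m_0^k+(\Sigma_0^k)^{1/2}\big(\rho_aG+\sqrt{1-\rho_a^2}\,Z\big),\qquad Y^{(b)}=m_1^l+(\Sigma_1^l)^{1/2}\big(\rho_bG'+\sqrt{1-\rho_b^2}\,Z'\big).$$

**Lemma 3.** *The law of $(X^{(a)},Y^{(b)})$ is in the closure of $\mathcal G^d_{a+b}$. If $\mu_1$ is finitely supported, the law of $(X^{(a)},Y)$ is in the closure of $\mathcal G_a^d$.*

*Proof.* Let $\theta_i=i\pi/2a$ and $Z_i=Z\cos\theta_i+G\sin\theta_i$. Set
$$\xi_0=m_0^k+(\Sigma_0^k)^{1/2}Z,\qquad\xi_i=(k,Z_i)\quad(0<i<a),\qquad\xi_a=\Lambda .$$
Define $\xi_{a+b},\dots,\xi_{a+1}$ in the same way from $(l,G',Z')$, in $b$ steps.

Run the gluing of $\xi$ backward from time $a$. The label $k$ is preserved. At each step, the Gaussian coordinate is multiplied by $\cos(\pi/2a)$ and receives an independent Gaussian noise which keeps it standard. The same happens forward from time $a$, independently given $\Lambda$. Thus $\mathrm{Gl}(\xi)$ is the law of $(X^{(a)},Y^{(b)})$.

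Let $\Lambda_N=(k,G_N,l,G'_N)$ be finitely valued functions of $\Lambda$ which converge to $\Lambda$ and generate increasing $\sigma$-fields. Fix a unit vector $e$. Keep the two ends of $\xi$, let $\xi_a^N\in\mathbb R^d$ be an injective function of $\Lambda_N$, and put
$$\xi_i^N=Nk\,e+Z\cos\theta_i+G_N\sin\theta_i,\qquad 0<i<a .$$
Use the symmetric definition for $i>a$. Given $\Lambda_N$, the sequence $\xi^N$ is Gaussian, so $\mathrm{Gl}(\xi^N)\in\mathcal G_{a+b}^d$.

We now check the hypothesis of Lemma 2(a). For $i=a$ it follows from martingale convergence. For $0<i<a$, it suffices by density to consider $U=u(\Lambda,Z,Z')$ with $u$ bounded and continuous. Let $\zeta^N=(k,Z\cos\theta_i+G_N\sin\theta_i)$. Bayes' formula gives
$$\mathbb E[U\mid\zeta^N=(j,y)]=\frac{\mathbb E[\mathbf 1_{k=j}\,u(\Lambda,z_N,Z')\,g(z_N)]}{\mathbb E[\mathbf 1_{k=j}\,g(z_N)]},\qquad z_N=\frac{y-G_N\sin\theta_i}{\cos\theta_i}.$$
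By dominated convergence, this tends locally uniformly in $y$ to the same expression with $G$ in place of $G_N$. Hence $\mathbb E[U\mid\zeta^N]\to\mathbb E[U\mid\xi_i]$ in $L^2$. Moreover, $\xi_i^N$ is a function of $\zeta^N$, and rounding $\langle\xi_i^N,e\rangle/N$ recovers $k$, hence $\zeta^N$, with probability tending to one. So $\mathbb E[U\mid\xi_i^N]$ has the same limit. The case $i>a$ is symmetric.

If $\mu_1$ is finitely supported, then $Y=m_1^l$. In this case we stop at time $a$ and take $\xi_a=\xi_a^N=Y$. ∎

*Proof of Proposition 2.* Put $\varepsilon_a=1-\rho_a$, $U=X-m_0^k$ and $V=Y-m_1^l$. We have
$$\mathbb E|X-X^{(a)}|^2=2\varepsilon_as_0^2,\qquad\mathbb E|Y-Y^{(b)}|^2=2\varepsilon_bs_1^2 .$$
For $a=b=\lfloor n/2\rfloor$ we have $2\varepsilon_a\le\pi^2/(2(n-1))$, which proves the first claim.

Now let $\gamma$ be optimal for $W_2$. Given $\Lambda$, the vectors $X^{(a)}$ and $Y^{(b)}$ are independent, with means $X-\varepsilon_aU$ and $Y-\varepsilon_bV$. Their laws are $\mu_0$ and $\mu_1$. Therefore
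$$\mathbb E|X^{(a)}-Y^{(b)}|^2=W^2+2\varepsilon_a\mathbb E\langle U,Y\rangle+2\varepsilon_b\mathbb E\langle V,X\rangle-2\varepsilon_a\varepsilon_b\mathbb E\langle U,V\rangle.\tag{5.3}$$
Since $\mathbb E\langle U,X\rangle=s_0^2$, we have $\mathbb E\langle U,Y\rangle\le s_0(s_0+W)$. Likewise $\mathbb E\langle V,X\rangle\le s_1(s_1+W)$, and $|\mathbb E\langle U,V\rangle|\le s_0s_1$. This gives (5.1). When $\mu_1$ is finitely supported, $V=0$, and the choice $a=n$ gives (5.2). ∎

### 5.2. Optimality of the constant

It is observed in [9] that $MW_2^2$ between $\mathcal N(m,\Sigma)$ and its finer and finer discretizations tends to $2\,\mathrm{tr}\,\Sigma$. With $n$ plans, the limit is exactly $2(1-\rho_n)\,\mathrm{tr}\,\Sigma$. More generally, the following holds.

**Proposition 3.** *Let $\mu_0=\mathcal N(m_0,\Sigma_0)$, and let $\nu_N$ be finitely supported laws converging for $W_2$ to $\nu=\mathcal N(m_1,\Sigma_1)$. For every $n$, both $\mathcal C_n(\mu_0,\nu_N)$ and $\mathcal C_n^d(\mu_0,\nu_N)$ converge to*
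$$W_2^2(\mu_0,\nu)+2(1-\rho_n)\,\tau,\qquad\tau=\mathrm{tr}\big(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\big)^{1/2}.$$

Taking $m_1=m_0$ and $\Sigma_1=\lambda^2\Sigma_0$ with $\lambda\geq1$ gives $\tau=s_0(s_0+W)$. So (5.2) is optimal for every $n$ and every ratio $W/s_0$.

*Proof.* Recall that $W_2^2(\mu_0,\nu)=|m_0-m_1|^2+\mathrm{tr}\,\Sigma_0+\mathrm{tr}\,\Sigma_1-2\tau$. For optimal couplings of $\mu_0$ and $\nu_N$, we thus have $\mathbb E\langle X-m_0,Y\rangle\to\tau$. The upper bound follows from (5.3) with $V=0$ and $a=n$.

Conversely, take an $n$-chain from $\mu_0$ to $\nu_N$, and let $\tilde X$ be given by Lemma 1. As in Section 3.1, $\tilde X_0$ and $\tilde X_n$ are independent. Let $u$ and $v$ be centered functions of $\tilde X_0$ and $\tilde X_n$ respectively, of norm one in $L^2$. They are orthogonal. Define
$$v_n=v,\qquad v_i=\mathbb E[v_{i+1}\mid\tilde X_i]\quad(0<i<n),\qquad v_0=\mathbb E[uv_1]\,u .$$
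Each $v_{i-1}$ is an orthogonal projection of $v_i$. If $v_0\ne0$, the angles $\alpha_i\in[0,\pi/2)$ between consecutive vectors sum to at least $\pi/2$. By concavity of $\log\cos$, we get $\|v_0\|_2=\prod_i\cos\alpha_i\le\rho_n$.

By (3.1), a function of $X_0$ and a function of $X_n$ therefore have correlation at most $\rho_n$. If $S_N$ is the covariance of $\nu_N$, the cross-covariance of $(X_0,X_n)$ can be written $\Sigma_0^{1/2}RS_N^{1/2}$, where $R$ has operator norm at most $\rho_n$. Its trace is at most $\rho_n\,\mathrm{tr}(\Sigma_0^{1/2}S_N\Sigma_0^{1/2})^{1/2}$, which tends to $\rho_n\tau$. ∎

### 5.3. A lower bound for every pair

The rate $1/n$ is not only a worst case.

**Proposition 4.** *Let $\mu_0$ be a GMM with a density and $\mu_1$ any GMM. If the optimal map $T$ is not affine, there are $c,C>0$ such that for all $n\geq1$,*
$$\frac cn\le\mathcal C_n(\mu_0,\mu_1)-W^2\le\mathcal C^d_n(\mu_0,\mu_1)-W^2\le\frac Cn .$$

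The map $T$ may be discontinuous here, so a small excess does not control $\mathbb E|Y-T(X)|^2$ linearly. We use instead the following estimate, proved in the Appendix.

**Lemma 4.** *Assume that $\mu_0$ has a density. There is $C=C(\mu_0,\mu_1)$ such that every coupling with $\mathbb ED(X,Y)\le r^2$, $0<r\le1$, satisfies*
$$\mathbb E\Big[\mathbb E\big[\,|Y-T(X)|^{3/2}\mid X\big]^{2/3}\Big]\le Cr .$$

*Proof of Proposition 4.* The upper bound follows from (5.1). For the lower bound we estimate the total variation of a martingale, in the spirit of [15]. Consider an $n$-chain with excess at most $2r^2$, where $0<r\le1$. Put
$$M_{-1}=T(X_0),\qquad M_i=\mathbb E[X_n\mid X_i]=F_i(X_i)\quad(0\le i\le n).$$
Given $X_0$, the sequence $(M_i-M_{-1})_{i\geq0}$ is a martingale with last term $X_n-T(X_0)$. Burkholder's inequality [4] bounds the $L^{3/2}$ norm of the square function of a martingale by a constant times the $L^{3/2}$ norm of its last term. We apply it to each coordinate, conditionally on $X_0$. With the Cauchy–Schwarz inequality and Lemma 4, we obtain
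$$\sum_{i=0}^n\mathbb E|M_i-M_{i-1}|\le\sqrt{n+1}\ \mathbb E\Big(\sum_{i=0}^n|M_i-M_{i-1}|^2\Big)^{1/2}\le Cr\sqrt{n+1}.\tag{5.4}$$

Let $\tilde X$ be given by Lemma 1, and put $\tilde M_{-1}=T(\tilde X_0)$ and $\tilde M_i=F_i(\tilde X_i)$. Consecutive pairs have the same law for $M$ and $\tilde M$. Hence the vector $R=\tilde X_n-T(\tilde X_0)=\tilde M_n-\tilde M_{-1}$ satisfies $\mathbb E|R|\le Cr\sqrt{n+1}$.

Since $(\tilde X_0,\tilde X_n)$ is a GMM plan, (2.2) gives
$$0<MW_2^2-W^2\le2\,\mathbb E\big[|\tilde X_0||R|\big]\le2\,(\mathbb E|R|)^{1/2}\big(\mathbb E[|\tilde X_0|^2|R|]\big)^{1/2}.$$
The last factor is bounded in terms of the moments of $\mu_0$ and $\mu_1$. Thus $r\sqrt{n+1}$ is bounded below by a positive constant, which proves the claim. ∎

## 6. First order expansion and incompressible flows

In this section both mixtures have densities, and $H=\nabla^2\varphi$.

**Definition 3.** A *balanced flow* with marginal $\nu$ is a random path $x\in H^1([0,1];\mathbb R^d)$ with the following properties.

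- For every $t$, $x_t\sim\nu$.
- The action $\mathcal A(x)=\mathbb E\int_0^1\langle H(x_t)\dot x_t,\dot x_t\rangle\,dt$ is finite.
- The mean velocity vanishes: $\mathbb E\int_0^1\langle h(t,x_t),\dot x_t\rangle\,dt=0$ for every continuous compactly supported $h$.

The first property is the incompressibility of Brenier's generalized flows [2]. For $d=1$ it implies the third one. For $d\ge2$ it only forces the mean momentum to be divergence free, so the third property is an additional constraint.

**Proposition 5.** *Let $\mu_0,\mu_1$ be two GMM with densities on $\mathbb R^d$. Then*
$$\lim_{n\to\infty}n\big(\mathcal C_n(\mu_0,\mu_1)-W^2\big)=\min\mathcal A(x),$$
*where the minimum is over the balanced flows with marginal $\mu_0$ such that the law of $(x_0,T(x_1))$ belongs to $\overline{\mathcal G_1}$.*

The constant flow has $(x_0,T(x_1))$ distributed as the optimal plan. The limit is thus the least action needed to stir the optimal plan into a limit of GMM plans. By Proposition 4, it vanishes only when $T$ is affine.

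We first treat smooth flows. A balanced flow is *regular* if its paths are $C^2$ and $\sup_t(|\dot x_t|+|\ddot x_t|)\in L^4$. By continuity, we then have $\mathbb E[\dot x_t\mid x_t]=0$ for every $t$.

**Lemma 5.** *Let $x$ be a regular balanced flow with marginal $\mu_0$, and let $(X_i)$ be the gluing of $(x_{i/n})_{0\le i\le n}$. The excess of $(X_0,T(X_n))$ is $\mathcal A(x)/n+o(1/n)$.*

*Proof.* Let $b_i(X_i)=\mathbb E[X_i-X_{i-1}\mid X_i]$. The map $t\mapsto\ddot x_t$ is continuous in $L^2$. Taylor's formula at $t=i/n$ therefore gives, in $L^2$ and uniformly in $i$,
$$b_i(x_t)=-\frac1{2n^2}\,\mathbb E[\ddot x_t\mid x_t]+o(n^{-2}).$$
The vectors $X_i-X_{i-1}-b_i(X_i)$ are reverse martingale differences of norm $O(1/n)$. Hence $\max_i\|X_n-X_i\|_2\to0$. All the $X_i$ have law $\mu_0$, and Lipschitz maps are dense in $L^2(\mu_0)$. It follows that $\max_i\|T(X_n)-T(X_i)\|_2\to0$.

By the Markov property, and since $\sum_i\|b_i(X_i)\|_2=O(1/n)$, the excess equals
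$$\begin{aligned}2\,\mathbb E\langle X_n-X_0,T(X_n)\rangle&=2\sum_i\mathbb E\langle b_i(X_i),T(X_n)\rangle\\&=2\sum_i\mathbb E\langle b_i(X_i),T(X_i)\rangle+o(1/n)\\&=-\frac1n\int_0^1\mathbb E\langle\ddot x_t,T(x_t)\rangle\,dt+o(1/n).\end{aligned}$$
Let $\chi_R$ be smooth compactly supported cutoffs increasing to $1$, with $|\nabla\chi_R|\le C/R$. Differentiating the identity $\mathbb E\langle\dot x_t,(\chi_RT)(x_t)\rangle=0$ gives
$$\mathbb E[\chi_R\langle\ddot x_t,T\rangle]+\mathbb E[\chi_R\langle H\dot x_t,\dot x_t\rangle]+\mathbb E[\langle\nabla\chi_R,\dot x_t\rangle\langle\dot x_t,T\rangle]=0,$$
where all functions are evaluated at $x_t$. The last term is $O(1/R)$. Letting $R\to\infty$ yields $-\mathbb E\langle\ddot x_t,T(x_t)\rangle=\mathbb E\langle H(x_t)\dot x_t,\dot x_t\rangle$. ∎

The next approximation result is proved in the Appendix.

**Lemma 6.** *Let $x$ be a balanced flow with marginal $\mu_0$, and let $\delta>0$. There is a regular balanced flow with the same joint law of endpoints and with action at most $\mathcal A(x)+\delta$.*

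*Proof of Proposition 5.* Let $x$ be an admissible flow. If it is regular, we apply Proposition 1 to $(x_0,x_{1/n},\dots,x_{1-1/n},T(x_1))$. Lemma 5 then gives
$$\limsup_n n(\mathcal C_n-W^2)\le\mathcal A(x).$$
By Lemma 6, this inequality holds for every admissible flow.

Let $L=\liminf n(\mathcal C_n-W^2)$, which is finite by (5.1). It remains to build an admissible flow with action at most $L$. Along a subsequence, choose $n$-chains whose excesses $e_n$ satisfy $ne_n\to L$. Define $M_i$ and $\tilde M_i$ as in the proof of Proposition 4.

*A discrete action.* Put $B(y,y')=\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle\ge0$. The variables $\psi(M_i)$ are integrable by Jensen's inequality. For $i\ge1$, conditioning on $X_{i-1}$ gives
$$\mathbb EB(M_{i-1},M_i)=\mathbb E\psi(M_i)-\mathbb E\psi(M_{i-1}).$$
For $i=0$ there is the additional term $\mathbb E\langle X_0,T(X_0)-M_0\rangle$, which equals $e_n/2$ by (2.2). Both $M_{-1}$ and $M_n$ have law $\mu_1$, so the other terms cancel in the sum. Therefore
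$$a_n=2(n+1)\sum_{i=0}^nB(\tilde M_{i-1},\tilde M_i)\quad\text{satisfies}\quad\mathbb Ea_n=(n+1)e_n\to L .$$

*Compactness.* Let $y^n$ be the piecewise affine path with value $\tilde M_{i-1}$ at time $t_i=i/(n+1)$, for $0\le i\le n+1$. By (5.4), $\mathbb E\sup_t|y^n_t|$ is bounded. On the event $\{\sup_t|y_t^n|\le R\}$ we have $\int_0^1|\dot y^n_t|^2dt\le C_Ra_n$. Hence the pairs $(y^n,\|y^n\|_{H^1})$ are tight in $C([0,1];\mathbb R^d)\times\mathbb R$.

By Skorokhod's representation theorem, we may assume that along a subsequence, almost surely, $y^n\to y$ uniformly and weakly in $H^1$. Since $\nabla^2\psi$ is locally uniformly continuous, Taylor's formula gives
$$a_n-\int_0^1\langle\nabla^2\psi(y_t)\dot y_t^n,\dot y_t^n\rangle\,dt\to0\quad\text{almost surely.}$$
Set $x_t=T^{-1}(y_t)$. Weak lower semicontinuity and Fatou's lemma give
$$\mathcal A(x)=\mathbb E\int_0^1\langle\nabla^2\psi(y_t)\dot y_t,\dot y_t\rangle\,dt\le L .$$

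*Admissibility.* By Lemma 4, $\max_i\mathbb E|M_i-T(X_0)|\le\mathbb E|X_n-T(X_0)|\to0$. Thus $y_t\sim\mu_1$ and $x_t\sim\mu_0$ for all $t$. The pair $(T^{-1}(y_0^n),y_1^n)$ has the law of $(\tilde X_0,\tilde X_n)$, which is in $\mathcal G_1$. So the law of $(x_0,T(x_1))$ is in $\overline{\mathcal G_1}$.

Finally, let $h$ be continuous with compact support. The sum
$$I_n=\sum_{i=1}^n\langle h(t_i,\tilde M_{i-1}),\tilde M_i-\tilde M_{i-1}\rangle$$
has mean zero, and it converges almost surely to $\int_0^1\langle h(t,y_t),\dot y_t\rangle dt$. For $z$ in a compact set, convexity gives $B(z,z')\ge c\min(|z'-z|^2,|z'-z|)$ for all $z'$. Hence $|I_n|\le C(\sqrt{a_n}+a_n/n)$, and $(I_n)$ is uniformly integrable. The mean velocity of $y$ therefore vanishes. This property is invariant under diffeomorphisms, so it also holds for $x$. ∎

## 7. Discussion and conclusion

The restriction that defines $MW_2$ is not stable under gluing, and closing it under this operation gives back $W_2$. The gap between the two distances nevertheless persists for every number $n$ of plans. When one mixture has a density, it is either zero from the start or of exact order $1/n$.

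Some questions remain open. Propositions 2 to 4 apply to both $\mathcal C_n$ and $\mathcal C_n^d$, but Proposition 5 uses intermediate spaces of large dimension. We do not know whether $n(\mathcal C_n^d-W^2)$ has the same limit. Proposition 4 does not cover the case where both mixtures have degenerate components. Lastly, our constructions do not bound the number of intermediate components, and so they do not by themselves provide an algorithm.

## Appendix: proofs

### Proof of Lemma 4

At points where $\varphi$ is differentiable, define
$$\beta_x(h)=\varphi(x+h)-\varphi(x)-\langle T(x),h\rangle,\qquad w_\sigma(x)=\frac1\sigma\sup_{|h|\le\sigma}\beta_x(h).$$
By convexity, $w_\sigma$ is nondecreasing in $\sigma$. From $\psi(y)\ge\langle y,x+h\rangle-\varphi(x+h)$ we get
$$D(x,y)\ge\sigma\big(|y-T(x)|-w_\sigma(x)\big).\tag{A.1}$$

We claim that $\int w_\sigma\,d\mu_0\le C\sigma$ for $\sigma\le1$. With $t=\sigma\sqrt d$, the ball of radius $\sigma$ lies in the convex hull of the points $\pm te_j$, where $(e_j)$ is the canonical basis. Since $\beta_x$ is convex and nonnegative,
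$$\sigma w_\sigma(x)\le\sum_j\big(\varphi(x+te_j)+\varphi(x-te_j)-2\varphi(x)\big).$$
Integrate against $f$ and move the second differences onto $f$. For $|h|\le\sqrt d$ we have $f(x+h)+|\nabla^2f(x+h)|\le Ce^{C|x|}f(x)$, as one checks on each Gaussian component. The integral is therefore at most $Ct^2\int|\varphi|e^{C|x|}d\mu_0$. This is finite because $\varphi\in L^2(\mu_0)$, and the claim follows.

Write $\Delta=|Y-T(X)|$ and $\mathsf N(V)=\mathbb E\big[\mathbb E[|V|^{3/2}\mid X]^{2/3}\big]$, which is a norm. Let $\sigma_j=2^jr$, and choose $J$ with $\sigma_J\in(1/2,1]$. Consider the partition
$$A_0=\{\Delta\le2w_{\sigma_0}(X)\},\qquad A_j=\{2w_{\sigma_{j-1}}(X)<\Delta\le2w_{\sigma_j}(X)\},\qquad A_\infty=\{\Delta>2w_{\sigma_J}(X)\},$$
where $1\le j\le J$. The claim gives $\mathsf N(\Delta\mathbf 1_{A_0})\le Cr$.

On $A_j$, (A.1) gives $D(X,Y)\ge\sigma_j\Delta/4$, so $\mathbb E[\Delta\mathbf 1_{A_j}]\le4r^2/\sigma_j$. By Hölder's inequality,
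$$\mathsf N(\Delta\mathbf 1_{A_j})\le\mathbb E\Big[(2w_{\sigma_j}(X))^{1/3}\,\mathbb E[\Delta\mathbf 1_{A_j}\mid X]^{2/3}\Big]\le C\sigma_j^{1/3}(r^2/\sigma_j)^{2/3}=Cr\,2^{-j/3}.$$
In the same way, $\mathbb E[\Delta\mathbf 1_{A_\infty}]\le4r^2$. Since $\mathbb E\Delta^3\le8\int|y|^3d\mu_1$,
$$\mathsf N(\Delta\mathbf 1_{A_\infty})\le\big(\mathbb E[\Delta^{3/2}\mathbf 1_{A_\infty}]\big)^{2/3}\le\big(\mathbb E[\Delta\mathbf 1_{A_\infty}]\big)^{1/2}(\mathbb E\Delta^3)^{1/6}\le Cr .$$
Summing these bounds proves the lemma. ∎

### Proof of Lemma 6

For $X,X'$ with the same law, let $\ell(X,X')$ be the infimum of $\mathcal A^{1/2}$ over the regular balanced flows from $X$ to $X'$. We must prove that $\ell(x_0,x_1)^2\le\mathcal A(x)$. We use two elementary facts.

- The quantity $\ell$ satisfies the triangle inequality. Indeed, flows can be concatenated after smooth time changes that are constant near the junction, and these time changes cost an arbitrarily small amount of action.
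- Suppose that $X$ and $X'$ have the same conditional law given a finitely valued variable. Then $\ell(X,X')^2$ is at most the average of its conditional values, since a finite mixture of regular balanced flows is regular and balanced.

Steps 1 to 3 show that nearby variables are joined at small cost. For incompressible flows without the constraint on the mean velocity, such a continuity property goes back to Shnirelman [16]; see also [12]. Step 4 regularizes $x$.

**Step 1: mixing inside cells.** For $N\ge1$ and $0\le j<N$, let $S_j(z)=\Phi^{-1}((j+\Phi(z))/N)$. Then
$$S_j'=\frac{g}{N\,g(S_j)}\le\min\Big(1,\frac1{N\,g(S_j)}\Big),\qquad S_j''=S_j'\,(S_jS_j'-z).$$
The bound by $1$ holds because $g\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$.

For $j\in\{0,\dots,N-1\}^d$, let $S_j$ act coordinatewise. For $\alpha=(k,j)$, let $\nu_\alpha$ be the law of $m_0^k+(\Sigma_0^k)^{1/2}S_j(Z)$, with $Z$ standard Gaussian. Then $\mu_0=\sum_\alpha\lambda_\alpha\nu_\alpha$, where $\lambda_\alpha=p_0^kN^{-d}$.

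Replace $Z$ by $Z_t=Z\cos(\pi t/2)+G\sin(\pi t/2)$, with $G$ an independent standard Gaussian vector. The velocity $\dot Z_t$ is centered and independent of $Z_t$. We thus obtain a regular flow with zero mean velocity, from any variable of law $\nu_\alpha$ to an independent one. Its action is at most $C\int\mathrm{tr}H\,\min(1,\omega_k/N)^2d\nu_\alpha$, where $\omega_k$ is a finite function that does not depend on $N$ or $j$.

Moreover, $\int\mathrm{tr}H\,d\mu_0<\infty$, because $\int\chi_R\,(\mathrm{div}\,T)f=-\int\langle T,\nabla(\chi_Rf)\rangle$ is bounded in $R$. Two variables of law $\nu_\alpha$ can be joined through a third, independent one. By dominated convergence, there are therefore finite numbers $\delta_N\to0$ with the following property:
$$\text{if }J\sim\lambda\text{ and both }X,X'\text{ have law }\nu_J\text{ given }J,\text{ then }\ell(X,X')\le\delta_N.\tag{A.2}$$

**Step 2: there is $C_0$ such that $\ell(X,X')\le C_0$ whenever $X,X'\sim\mu_0$.** Choose a probability measure $\theta$ and an integer $m\ge2$ such that $\mu_0^k\ge\theta/m$ for all $k$. Let $k,k'$ be component labels of $X,X'$, and let $\tau$ be independent and uniform on $\{1,\dots,m\}$. For $0\le i\le m$, put $k_i=k'$ if $\tau\le i$, and $k_i=k$ otherwise. Each $k_i$ has law $p_0$ and is independent of $\tau$.

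For $1\le i\le m$, draw $V_i$ from $\theta$ if $\tau=i$, and from $(m\mu_0^{k_i}-\theta)/(m-1)$ otherwise. Put $V_0=X$ and $V_{m+1}=X'$. Given $k_i$, both $V_i$ and $V_{i+1}$ have law $\mu_0^{k_i}$. By (A.2) with $N=1$, we can take $C_0=(m+1)\delta_1$.

**Step 3: $\ell(X,X')\to0$ when $X,X'\sim\mu_0$ and $X-X'\to0$ in probability.** Fix $N$ and $\eta\in(0,1)$, and let $u_\alpha=\lambda_\alpha\,d\nu_\alpha/d\mu_0$. Given $(X,X')$, draw labels $J$ and $J'$ with probabilities $u_\alpha(X)$ and $u_\alpha(X')$, using a maximal coupling. Then
$$\mathbb P(J\ne J')\le\sum_\alpha\mathbb E|u_\alpha(X)-u_\alpha(X')|\to0,$$
as one sees by approximating $u_\alpha$ in $L^1(\mu_0)$ by bounded Lipschitz functions.

Eventually we can enlarge $\{J\ne J'\}$ to an event $E$ with $\mathbb P(E\mid J)=\eta$. Since $J=J'$ outside $E$ and both labels have law $\lambda$, we also have $\mathbb P(E\mid J')=\eta$. Draw $V$ from $\nu_J$. Put $V'=V$ outside $E$, and draw $V'$ from $\nu_{J'}$ on $E$. Given $E$, both $V$ and $V'$ have law $\mu_0$. Hence
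$$\ell(X,X')\le\ell(X,V)+\ell(V,V')+\ell(V',X')\le2\delta_N+C_0\sqrt\eta ,$$
and the right-hand side can be made arbitrarily small.

**Step 4: regularization.** Fix $R>0$ and $\eta\in(0,1)$. Let $\Omega$ be the intersection of $\{\sup_t|x_t|\le R\}$ with an independent event of probability $1-\eta$. The paths in $\Omega$ have density and momentum
$$q_t(z)=f(z)\,\mathbb P(\Omega\mid x_t=z),\qquad j_t(z)=f(z)\,\mathbb E[\mathbf 1_\Omega\dot x_t\mid x_t=z].$$
Both vanish for $|z|>R$. We have $q\le(1-\eta)f$ and $j\in L^2(dt\,dz)$. Since $x$ is balanced, the other paths have density $f-q$ and momentum $-j$. Jensen's inequality gives
$$\mathcal F(q,j):=\iint\frac{\langle Hj,j\rangle}{f-q}\,dz\,dt\le\mathbb E\Big[\mathbf 1_{\Omega^c}\int_0^1\langle H(x_t)\dot x_t,\dot x_t\rangle\,dt\Big].\tag{A.3}$$

On $\Omega$, replace $x_t$ by $\bar x_t+\varepsilon U$. Here $\bar x$ approximates $x$ in $L^2(\Omega;H^1)$ and takes finitely many values, all smooth paths in the closed ball of radius $R$. The vector $U$ is independent of the rest and has a smooth density supported in the unit ball. The new density $\bar q$ and momentum $\bar j$ are smooth and compactly supported in space, and $\partial_t\bar q+\mathrm{div}\,\bar j=0$.

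For fixed $\varepsilon$, as $\bar x\to x$, the density $\bar q$ converges uniformly to the spatial mollification of $q$, and $\bar j$ converges in $L^2$ to that of $j$. The density $f$ is continuous and positive. We can therefore let $\varepsilon\to0$ and $\bar x\to x$ in such a way that
$$\bar q\le(1-\eta/2)f\qquad\text{and}\qquad(\bar q,\bar j)\to(q,j)\ \text{in }L^2 .$$
Then $\mathcal F(\bar q,\bar j)\to\mathcal F(q,j)$, and the action of the modified paths tends to the action of $x$ on $\Omega$.

On $\Omega^c$, use instead the solutions of the differential equation with the smooth, compactly supported velocity field $-\bar j/(f-\bar q)$, started from the density $f-\bar q_0$. By the continuity equation, these paths have density $f-\bar q_t$, momentum $-\bar j_t$ and action $\mathcal F(\bar q,\bar j)$.

Together, the two families form a regular balanced flow $x'$ with marginal $\mu_0$. By (A.3), $\mathcal A(x')\le\mathcal A(x)+o(1)$. Taking $R\to\infty$ and $\eta\to0$ along a diagonal sequence, we also have $(x_0',x_1')\to(x_0,x_1)$ in probability. Step 3 now gives
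$$\ell(x_0,x_1)\le\ell(x_0,x_0')+\mathcal A(x')^{1/2}+\ell(x_1',x_1)\le\mathcal A(x)^{1/2}+o(1).\qquad∎$$
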